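\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{From Inertial Adam to Gradient Flow:\\ A Short Proof of Stability and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Heredia's stability and convergence theorem for the second-order nonlocal model of Adam. We compare the velocity directly with the current gradient, without passing through a first-order nonlocal flow. A single descent inequality then leads to the dissipation estimate and to the Polyak--{\L}ojasiewicz and Kurdyka--{\L}ojasiewicz rates. The argument needs no bound on the acceleration and no relation between the averaging parameters, and its constants do not depend on the time horizon.
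\end{abstract}

\section{Introduction}

Adam \citep{kingma} approaches the problem
\[
\min_{\theta\in\mathbb R^d} f(\theta)
\]
by moving against an average $m$ of past gradients, divided by the square root of an average $v$ of their squares. With stepsize $\alpha$ and fixed averaging parameters $\beta_1,\beta_2$, both averages have a memory of order $\alpha$ on the time scale $t=k\alpha$.

\citet{heredia2026} models the algorithm by a second-order integro-differential equation. The main result of that paper, its Theorem~1, states that a Lyapunov functional dissipates up to a small remainder. It also states that, under a Polyak--{\L}ojasiewicz (PL) or Kurdyka--{\L}ojasiewicz (KL) inequality, the objective decays at the corresponding rate down to a small plateau.

The original proof goes through the first-order nonlocal model of \citet{heredia2024}. It compares the memory kernels of the two models to second order, carries the comparison through the adaptive denominator, and removes a time shift by a Lipschitz estimate that uses $\beta_1\le\sqrt{\beta_2}$. It then imports the Lyapunov analysis of the first-order model.

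These four steps can all be omitted. The adaptive factor is a positive number, so for the purpose of descent it only has to be bounded above and below; it never has to be approximated. Inertia, memory and the time shift merely average the gradient over times close to the present. Together these facts give
\[
\dot\theta(t)=-b(t)\,\nabla f(\theta(t))+\mathcal O(\alpha),\qquad b(t)\ge c>0,
\]
which is a perturbed gradient flow.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove all three parts of Theorem~1 of \citet{heredia2026} by elementary calculus, using no result of \citet{heredia2024,heredia2026}.
\item The proof dispenses with the condition $\beta_1\le\sqrt{\beta_2}$, with $C^4$ regularity, and with all assumed bounds on time derivatives.
\item The resulting estimates are uniform in the horizon. The dissipation remainder improves from order $\alpha$ to $\alpha^2$, and the plateau for KL exponent $\sigma$ from order $\alpha^{1/(2\sigma)}$ to $\alpha^{1/\sigma}$.
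\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model and proves the descent inequality. Section~\ref{sec:stability} deduces the theorem, and Section~\ref{sec:conclusions} discusses its scope.

\subsection{Related work}

\paragraph{Lyapunov analysis of continuous-time Adam.}
\citet{belotto} and \citet{barakat} study differential equations for Adam in the variables $(\theta,m,v)$. The functional $V$ below is the one that \citet{heredia2026} adapts from the former. The only earlier proof of the theorem known to us is the original one, and its KL part is the closest precedent for ours. It already combines a tracking estimate for the first moment with Young's inequality and a threshold argument, and we keep these devices. There they are applied after the reduction to the first-order model; here they are applied to the inertial equation itself.

\paragraph{Short memory and perturbed gradient flows.}
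\citet{kovachki} show that methods with fixed momentum approach a rescaled gradient flow as the stepsize vanishes. \citet{cattaneo} remove the memory from discrete optimizers, including AdamW, by replacing past iterates with the current one. We use this idea at lowest order, and only in the numerator of the update. Deducing decay to a plateau from a perturbed descent inequality is standard in input-to-state stability; see \citet{sontag}.

\section{Inertial Adam as a perturbed gradient flow}\label{sec:model}

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Given a trajectory $\theta$, put $g(t):=\nabla f(\theta(t))$ for $t\ge0$ and $g(t):=0$ for $t<0$. The inertial Adam equation is
\begin{equation}\label{eq:adam}
\frac\alpha2\,\ddot\theta(t)+\dot\theta(t)=-a(t)\,m(t+\alpha),
\qquad
a(t):=\frac{\eta(t+\alpha)}{\sqrt{v(t+\alpha)}+\varepsilon(t+\alpha)},
\qquad t\ge0,
\end{equation}
with bias corrections and moments
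\begin{gather*}
\eta(t):=\frac{\sqrt{1-\beta_2^{t/\alpha}}}{1-\beta_1^{t/\alpha}},
\qquad
\varepsilon(t):=\epsilon\sqrt{1-\beta_2^{t/\alpha}},\\
m(t):=\int_0^\infty h_{\beta_1}(u)\,g(t-\alpha u)\,du,
\qquad
v(t):=\int_0^\infty h_{\beta_2}(u)\,\|g(t-\alpha u)\|^2\,du .
\end{gather*}
Here
\[
h_\beta(u):=2(1-\beta)\,e^{-u}\,\frac{\sinh(\kappa u)}{\kappa},\qquad \kappa^2=2\beta-1,
\]
where $\kappa$ is imaginary for $\beta<\frac12$ and the quotient equals $u$ for $\beta=\frac12$. In the notation of \citet{heredia2026}, $h_\beta(u)=(1-\beta)K_\beta(\alpha u)$ in each of the three damping regimes. The kernel $h_\beta$ does not depend on $\alpha$, and it decays exponentially because $|\operatorname{Re}\kappa|<1$. We use only
\begin{equation}\label{eq:kernel}
\int_0^\infty h_\beta(u)\,du=\frac{2(1-\beta)}{1-\kappa^2}=1,
\qquad
\int_0^\infty(1+u)\,|h_\beta(u)|\,du<\infty .
\end{equation}

The statement of the theorem also involves two exponential averages along the same trajectory. With $\lambda_j:=(1-\beta_j)/\alpha$, they are
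\[
M_1(t):=\int_0^\infty\lambda_1e^{-\lambda_1\tau}g(t-\tau)\,d\tau,
\qquad
M_2(t):=\int_0^\infty\lambda_2e^{-\lambda_2\tau}\|g(t-\tau)\|^2\,d\tau .
\]
They vanish at $t=0$ and satisfy $\dot M_1=\lambda_1(g-M_1)$ and $\dot M_2=\lambda_2(\|g\|^2-M_2)$ for $t>0$.

\paragraph{Assumptions.}
Fix $\theta_0\in\mathbb R^d$ and $\delta>0$, and let $0<\alpha<\delta$. We keep the following part of the hypotheses of \citet{heredia2026}:
\begin{itemize}
\item $f$ is $C^1$, the set $S_0:=\{x: f(x)\le f(\theta_0)\}$ is compact, and $\nabla f$ is Lipschitz on $S_0$;
\item $\theta$ is a $C^2$ solution of \eqref{eq:adam} with $\theta(0)=\theta_0$ and $v\ge0$, and it stays in $S_0$ for all $t\ge0$.
\end{itemize}
Write $f_\star:=\min_{S_0}f$ and $\Phi(t):=f(\theta(t))-f_\star$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $f,\theta_0,\beta_1,\beta_2,\epsilon,\delta$, and not on $\alpha$, on time, or on the initial velocity.

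\medskip
By compactness and \eqref{eq:kernel}, the functions $g,m,v,M_1,M_2$ are bounded by $C$. For $t\ge\alpha$ we have $1-\beta_j\le1-\beta_j^{t/\alpha}\le1$. Hence
\begin{equation}\label{eq:bounds}
c\le\eta(t),\,\varepsilon(t)\le C\quad(t\ge\alpha),
\qquad\qquad
c\le a(t)\le C\quad(t\ge0).
\end{equation}
The next lemma lets us replace any value of $g$ by the current one.

\begin{lemma}\label{lem:lip}
For all $t\ge\delta$ and all $s\in\mathbb R$, we have $\|g(s)-g(t)\|\le C|s-t|$.
\end{lemma}

\begin{proof}
Solving \eqref{eq:adam} as a linear equation for $\dot\theta$ gives
\begin{equation}\label{eq:velocity}
\dot\theta(t)=e^{-2t/\alpha}\,\dot\theta(0)-\int_0^t\frac2\alpha\,e^{-2\tau/\alpha}\,a(t-\tau)\,m(t-\tau+\alpha)\,d\tau .
\end{equation}
The integral is bounded by $C$. Integrating \eqref{eq:velocity} over $[0,\alpha]$ therefore yields
$\frac\alpha2(1-e^{-2})\|\dot\theta(0)\|\le\operatorname{diam}S_0+C\alpha$, so $\|\dot\theta(0)\|\le C/\alpha$. Since $e^{-\delta/\alpha}\le2\alpha^2/\delta^2$, it follows that
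\begin{equation}\label{eq:initial}
e^{-2t/\alpha}\|\dot\theta(0)\|\le C\alpha\qquad(t\ge\delta/2).
\end{equation}
Thus $\|\dot\theta\|\le C$ on $[\delta/2,\infty)$. As $\nabla f$ is Lipschitz on $S_0$, this proves the claim for $s\ge\delta/2$. For $s<\delta/2$ it holds because $g$ is bounded and $|s-t|\ge\delta/2$.
\end{proof}

\begin{proposition}\label{prop:descent}
For all $t\ge\delta$,
\begin{equation}\label{eq:descent}
\dot\Phi(t)\le-c\,\|g(t)\|^2+C\alpha^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:kernel} and Lemma~\ref{lem:lip}, for $0\le\tau\le t$,
\[
\|m(t-\tau+\alpha)-g(t)\|\le C\int_0^\infty|h_{\beta_1}(u)|\,(\tau+\alpha+\alpha u)\,du\le C(\tau+\alpha).
\]
Replace $m(t-\tau+\alpha)$ by $g(t)$ in \eqref{eq:velocity}. Using \eqref{eq:initial} and $\int_0^\infty\frac2\alpha e^{-2\tau/\alpha}(\tau+\alpha)\,d\tau=\frac32\alpha$, we obtain
\[
\|\dot\theta(t)+b(t)\,g(t)\|\le C\alpha,
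\qquad
b(t):=\int_0^t\frac2\alpha\,e^{-2\tau/\alpha}\,a(t-\tau)\,d\tau .
\]
Since $t\ge\alpha$, \eqref{eq:bounds} gives $b(t)\ge(1-e^{-2})\inf a\ge c$. Hence $\dot\Phi=\langle g,\dot\theta\rangle\le-c\|g\|^2+C\alpha\|g\|$, and Young's inequality gives \eqref{eq:descent}.
\end{proof}

\section{Stability and convergence}\label{sec:stability}

The Lyapunov functional of \citet{heredia2026} is
\[
V(t):=\Phi(t)+\frac{\mu(t)}{2\lambda_1}\,\|M_1(t)\|^2,
\qquad
\mu(t):=\frac{\eta(t)}{\sqrt{M_2(t)}+\varepsilon(t)} .
\]
By \eqref{eq:bounds}, $0<\mu\le C$ on $[\alpha,\infty)$. The KL rate profile is, as in that paper, the one obtained by integrating $\dot p=-\omega p^{2\sigma}$. With $p(0)=P\ge0$ it reads
\begin{equation}\label{eq:profile}
p_\sigma(s)=
\begin{cases}
\bigl(P^{1-2\sigma}-(1-2\sigma)\,\omega s\bigr)_+^{1/(1-2\sigma)}, & 0<\sigma<\tfrac12,\\[3pt]
P\,e^{-\omega s}, & \sigma=\tfrac12,\\[3pt]
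P\,\bigl(1+(2\sigma-1)\,\omega P^{2\sigma-1}s\bigr)^{-1/(2\sigma-1)}, & \tfrac12<\sigma<1 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following statements hold with positive constants $c_0,C_0,\omega,C$ independent of $\alpha\in(0,\delta)$ and of time.
\begin{itemize}
\item[(1)] \textbf{Dissipation.} For all $\delta\le t_1<t_2$,
\[
V(t_2)-V(t_1)\le-c_0\int_{t_1}^{t_2}\|M_1(t)\|^2\,dt+C_0\,\alpha^2\,(t_2-t_1),
\]
and consequently
\[
\frac1{t_2-t_1}\int_{t_1}^{t_2}\|M_1(t)\|^2\,dt\le\frac{V(t_1)}{c_0\,(t_2-t_1)}+\frac{C_0}{c_0}\,\alpha^2 .
\]

\item[(2)] \textbf{PL case.} Suppose that $\frac12\|\nabla f\|^2\ge\mu_{\rm PL}(f-f_\star)$ on $S_0$, with $\mu_{\rm PL}>0$. Then
\[
\Phi(t)\le\Phi(\delta)\,e^{-\omega(t-\delta)}+C\alpha^2\qquad(t\ge\delta).
\]
If $f$ is also strongly convex on $S_0$, with minimizer $\theta^*$, then
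\[
\|\theta(t)-\theta^*\|\le C\,e^{-\omega(t-\delta)/2}+C\alpha\qquad(t\ge\delta).
\]

\item[(3)] \textbf{KL case.} Let $\sigma\in(0,1)$ and $C_{\rm KL}>0$. Suppose that $\|\nabla f\|\ge C_{\rm KL}(f-f_\star)^\sigma$ on $U\cap S_0$, where $U$ is an open set containing the critical points of $f$ in $S_0$. Then, for every $P\ge\Phi(\delta)$ in \eqref{eq:profile},
\[
\Phi(t)\le p_\sigma(t-\delta)+C\alpha^{1/\sigma}\qquad(t\ge\delta).
\]
The admissible choice $P=f(\theta_0)-f_\star$ makes $p_\sigma$ independent of $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Item (1): dissipation.}
Let $t\ge\delta$. By Lemma~\ref{lem:lip}, $\|g(t-\tau)-g(t)\|\le C\tau$ for all $\tau\ge0$. The triangle inequalities in $L^1$ and $L^2$ of the probability measures $\lambda_je^{-\lambda_j\tau}d\tau$ then give
\begin{equation}\label{eq:tracking}
\|M_1(t)-g(t)\|\le C\alpha,\qquad\sqrt{M_2(t)}\le\|g(t)\|+C\alpha .
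\end{equation}

We claim that $W:=V-\Phi$ is differentiable at $t$, with $\dot W\le C\alpha\|M_1\|$. If $M_2(t)=0$, then $g=0$ on $[0,t]$ and $M_1(t)=0$. In that case $W(s)=\mathcal O((s-t)^2)$ as $s\to t$, so $\dot W(t)=0$.

If $M_2(t)>0$, then \eqref{eq:tracking} and the inequality $x^2-y^2\le2x(x-y)$ give
\[
\|\dot M_1\|=\lambda_1\|g-M_1\|\le C,
\qquad
-\frac{d}{dt}\sqrt{M_2}=\lambda_2\,\frac{M_2-\|g\|^2}{2\sqrt{M_2}}\le\lambda_2\bigl(\sqrt{M_2}-\|g\|\bigr)\le C .
\]
Since $\varepsilon$ is nondecreasing, $D:=\sqrt{M_2}+\varepsilon\ge c$ satisfies $-\dot D\le C$. Moreover $|\dot\eta|\le C$, because $1-\beta_j^{t/\alpha}\ge1-\beta_j$ and $|\frac d{dt}\beta_j^{t/\alpha}|\le t^{-1}\sup_{x\ge0}xe^{-x}\le1/\delta$. Hence $\dot\mu=\dot\eta/D-\eta\dot D/D^2\le C$. As $\mu$ and $M_1$ are bounded,
\[
\dot W=\frac{\alpha}{2(1-\beta_1)}\Bigl(\dot\mu\,\|M_1\|^2+2\mu\,\langle M_1,\dot M_1\rangle\Bigr)\le C\alpha\|M_1\|,
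\]
which proves the claim.

By \eqref{eq:tracking}, $\|g\|^2\ge\frac12\|M_1\|^2-C\alpha^2$. Adding the claim to \eqref{eq:descent} and using Young's inequality, we find at every $t\ge\delta$
\[
\dot V\le-c\|M_1\|^2+C\alpha\|M_1\|+C\alpha^2\le-c_0\|M_1\|^2+C_0\alpha^2 .
\]
Thus $V(t)+\int_\delta^t(c_0\|M_1\|^2-C_0\alpha^2)\,ds$ is nonincreasing, which is the first inequality. The second follows from $V(t_2)\ge0$.

\medskip\noindent
\textbf{Item (2): PL case.}
The PL inequality turns \eqref{eq:descent} into $\dot\Phi\le-\omega\Phi+C\alpha^2$. Multiplying by $e^{\omega t}$ and integrating from $\delta$ gives the first bound. The point $\theta^*$ minimizes $f$ on all of $\mathbb R^d$, so $\nabla f(\theta^*)=0$ and strong convexity gives $\|\theta(t)-\theta^*\|^2\le C\,\Phi(t)$. The second bound follows by taking square roots, since $\Phi(\delta)\le f(\theta_0)-f_\star$.

\medskip\noindent
\textbf{Item (3): KL case.}
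On the compact set $S_0\setminus U$, the gradient is bounded away from zero and $f-f_\star$ is bounded. After decreasing $C_{\rm KL}$, the KL inequality therefore holds on all of $S_0$. So \eqref{eq:descent} becomes
\[
\dot\Phi\le-2\omega\,\Phi^{2\sigma}+\omega\Lambda^{2\sigma},\qquad \Lambda:=C\alpha^{1/\sigma},
\]
for suitable $\omega,C>0$. Put $y(t):=\Phi(t)-p_\sigma(t-\delta)$. Whenever $y(t)>\Lambda$, the value $\Phi(t)$ exceeds both $\Lambda$ and $p_\sigma(t-\delta)$, and hence
\[
\dot y(t)\le-2\omega\,\Phi(t)^{2\sigma}+\omega\Lambda^{2\sigma}+\omega\,p_\sigma(t-\delta)^{2\sigma}\le0 .
\]
Since $y(\delta)\le0$, the function $y$ can never rise above $\Lambda$.
\end{proof}

The original statement is phrased on a finite horizon, in terms of
\[
\rho:=\max\Bigl\{\alpha,\ \Bigl(\frac{\alpha}{1-\beta_1}\Bigr)^2,\ \frac{\alpha}{1-\beta_2}\Bigr\}.
\]

\begin{corollary}[Theorem~1 of \citealp{heredia2026}]\label{cor:original}
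Let $T\ge\delta+\alpha$. Then, with constants independent of $\alpha$,
\[
V(T-\alpha)-V(\delta)\le-c_0\int_\delta^{T-\alpha}\|M_1(t)\|^2\,dt+C_0\,\rho\,(T-\alpha-\delta).
\]
If $T>\delta+\alpha$, the mean of $\|M_1\|^2$ over $[\delta,T-\alpha]$ is at most $V(\delta)/(c_0(T-\alpha-\delta))+C_0\rho/c_0$. For $t\in[\delta,T-\alpha]$,
\begin{align*}
\Phi(t)&\le V(\delta)\,e^{-\omega(t-\delta)}+C\rho^2 &&\text{in the PL case},\\
\|\theta(t)-\theta^*\|&\le C\,e^{-\omega(t-\delta)/2}+C\rho &&\text{in the strongly convex case},\\
\Phi(t)&\le p_\sigma(t-\delta)+C\rho^{1/(2\sigma)} &&\text{in the KL case}.
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t_1=\delta$ and $t_2=T-\alpha$, and use $\Phi(\delta)\le V(\delta)$, $\alpha\le\rho$ and $\alpha^2\le\delta\rho$.
\end{proof}

As in \citet{heredia2026}, we have taken the trajectory to be defined for all $t\ge0$. The corollary also holds if \eqref{eq:adam} is imposed only on $[0,T-\alpha]$, under that paper's hypothesis $\|\ddot\theta\|\le C_T$ on $[\delta-\alpha,T]$ and with constants that may depend on $C_T$. Indeed, this hypothesis extends the speed bound in Lemma~\ref{lem:lip} from $T-\alpha$ to $T$, and the estimates at a time $t\le T-\alpha$ use $g(s)$ only for $s\le T$.

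\section{Conclusions}\label{sec:conclusions}

The stability theorem for inertial Adam reduces to the descent inequality \eqref{eq:descent}. That inequality needs only a kernel of unit mass with a finite first moment, and an adaptive factor bounded above and below. The PL and KL rates follow from it directly, without the auxiliary quantities $M_1$, $M_2$ and $V$.

The result shares two limitations with the original. First, the existence of a solution that stays in $S_0$ and has $v\ge0$ is a hypothesis, although $v\ge0$ is automatic for $\beta_2\ge\frac12$. Second, the constants deteriorate as $\epsilon\to0$ or $\beta_j\to1$. In particular, the bounds leave room for the oscillations that \citet{heredia2026} observes numerically for $\beta_1>\sqrt{\beta_2}$ and very small $\epsilon$.

\end{document}
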